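\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\PAY}{\mathrm{PAY}}
\newcommand{\COST}{\mathrm{COST}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Worst-Case Optimal Stationary Auctions for Long-Term Participation in Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An auction that is cheap for a fixed pool of workers can be expensive in the long term, because workers who do not recover their participation costs leave. We determine exactly how much of this loss a stationary auction, whose outcome depends only on the current bids, can avoid in the worst case. A requester needs $c$ units of work per round, each worker can supply at most one unit, and missing work can be bought at a price $\bar b$. Workers are risk neutral, have independent types, and are free to leave and to join. Their unit costs, capacities and participation costs are private. For each $\lambda>0$ we give a strategyproof two-stage auction that uses no prior and buys $c$ units on average, deviating by less than one unit. At every participation equilibrium, its total cost exceeds that of an omniscient planner who needs $\lambda$ units by at most $\bar b\E(c-N)^+$, where $N$ is Poisson with mean $\lambda$. For $\lambda=c$ this is at most $\bar b\sqrt{c/(2\pi)}$. A companion bound controls the requester's payments. For integer $\lambda$, no stationary auction has a smaller worst-case excess. If a strategyproof stationary auction must serve the lowest bidders first, the best possible excess is larger by exactly the factor $1/\Pr(N\le c)$, even with participation bonuses. A deterministic variant, which may buy surplus work, extends the guarantee to several tasks, general cost functions and investments in quality.
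\end{abstract}

\begin{IEEEkeywords}
crowdsourcing, mechanism design, auction, participation cost, price of anarchy
\end{IEEEkeywords}

\section{Introduction}
Platforms that collect labels, recordings and sensor readings buy similar work from the same crowd over many rounds. A reverse auction keeps the price low as long as some workers bid and lose. However, being available takes time and effort, and a worker who keeps losing has no reason to stay. Lee and Hoh \cite{LeeHoh} observed that the departure of such workers can make the price explode. They proposed virtual credits for losers, and Gao \emph{et al.} \cite{Gao} proposed minimum long-run allocations.

Mak and Lam \cite{MakLam} studied this issue for small tasks, where a worker has a private capacity as well as a private cost and may deliver less than he was assigned. Their two-stage auction has a parameter $k$ that moves the allocation between equality and cost minimization. A worker is taken to stay when his expected utility covers an indirect cost of participation. They argued that a more equal allocation retains workers and so preserves competition. Their cost analysis holds the pool of bidders fixed, and there equality can only raise the cost. The recent bound on the social cost of such rules by Garimidi \emph{et al.} \cite{Garimidi} also concerns a fixed pool. This leaves open the question behind these proposals: once the pool responds to the auction, which auction is best, and what is equality worth?

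The difficulty does not vanish in a large market. Suppose that the requester needs $c$ units and that exactly $c$ workers are present, each able to supply one unit at almost no cost. The Vickrey--Clarke--Groves (VCG) auction pays each of them the maximum price. Any number of equally good workers may be waiting outside, with tiny participation costs. None of them joins, because his arrival would drive the price down to cost. Moreover, the bids of those present say nothing about those outside.

Auctions with costly entry have a long history in economics. Levin and Smith \cite{LevinSmith} analyse symmetric equilibria, Tan and Yilankaya \cite{TanYilankaya} show that other equilibria can exist, and Gilbert and Klemperer \cite{GilbertKlemperer} show that rationing can encourage entry. Gonczarowski \emph{et al.} \cite{Gonczarowski} approximate the optimal revenue when the distribution of values and participation costs is known. Entry is also a form of investment before an auction. Efficient mechanisms can support an efficient investment equilibrium \cite{Rogerson}, and Akbarpour \emph{et al.} \cite{Akbarpour} study how this extends to approximation algorithms. Tomoeda \cite{Tomoeda} gives a condition for efficiency in every equilibrium when agents can also invest after the mechanism. We ask for the best quantitative guarantee that holds in every equilibrium, with sunk participation costs and no prior.

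In this work, we answer that question exactly for stationary auctions, in the model of Section~\ref{sec:background} with bounded capacities and independent types. First, we construct a strategyproof auction that shares the work among more workers than it needs and lowers the piece rate gradually as they arrive. One inequality bounds its total cost and its payments at all equilibria (Theorem~\ref{thm:upper}). Secondly, we prove that no stationary auction has a smaller error term when the benchmark quantity is an integer (Theorem~\ref{thm:lower}). Thirdly, we find the exact optimum among strategyproof stationary auctions that serve the lowest bidders first (Theorem~\ref{thm:cheapest}). It can be exponentially larger, so cash bonuses cannot replace the spreading of work. We also extend the guarantee to several tasks and general investments, if surplus work may be bought (Theorem~\ref{thm:general}).

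The closest mathematical precedent is utility design for covering games, by Gairing \cite{Gairing} and by Chandan \emph{et al.} \cite{Chandan}. Our rates come from Stein's equation for the Poisson distribution \cite{Chen}. For $\lambda=c$ this is, up to scaling, the recursion in Lemma~1 of \cite{Chandan}, where the constant $c^ce^{-c}/c!$ also appears. In those games the designer prescribes the utilities, the players have no private costs, and nobody pays. Here the utilities must arise as rents in a truthful auction, and the requester pays for them. We also use the smoothness method for Bayesian equilibria \cite{SyrgkanisTardos}, a threshold rule of the kind used by Singer \cite{Singer}, and dependent rounding \cite{Srinivasan}. Feldman \emph{et al.} \cite{Feldman} obtain efficient bidding equilibria in large markets by assuming that bidders are absent at random. We need no such noise.

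Section~\ref{sec:background} sets out the model. Section~\ref{sec:mechanism} presents the auction and proves that it is strategyproof. Section~\ref{sec:longterm} gives its long-term guarantee and the matching lower bound. Section~\ref{sec:equality} treats deterministic auctions and the value of equality. Section~\ref{sec:numbers} gives numerical values, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}
We use the two-stage format of \cite{MakLam}. In each round the requester needs $c$ units of acceptable work, where $c$ is a positive integer. The unit is chosen so that no worker can supply more than one unit per round. The requester can also buy any amount at unit cost $\bar b$ from a fallback source, such as her own staff.

Worker $i\in\{1,\dots,n\}$ has a unit cost $v_i\in[0,\bar b]$ and a capacity $q_i\in[0,1]$. Both refer to accepted work, so our $v_i$ corresponds to $v_i/\beta_i$ in \cite{MakLam}. In the first stage, each participant bids a pair $(b_i,\hat q_i)$ in the same range. The platform assigns him $x_i\le\hat q_i$ units, promises him $p_i$, and buys $x_0$ units from the fallback source. In the second stage he delivers some $\hat x_i\le\min(x_i,q_i)$ and is paid $p_i\hat x_i/x_i$. If $x_i=0$, then $p_i$ is simply a bonus. His utility $U_i$ is the expectation of his pay minus $v_i\hat x_i$.

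A \emph{stationary auction} is a possibly randomized map from the current participants and their bids to $(x_0,\boldsymbol x,\boldsymbol p)$. It may depend on $n$, on the workers' identities, and on any prior fixed in advance. We require that $\E(x_0+\sum_ix_i)\ge c$, that absent workers receive nothing, and that $U_i\ge0$ for a participant who bids truthfully and completes his work. The auction is \emph{strategyproof} if this behaviour maximizes $U_i$ whatever the others bid. All auctions are evaluated under this behaviour.

Each worker has a private type $\tau_i$, and the types are independent. A state $\omega$, independent of the types, describes the conditions in a round. Worker $i$ has an indirect cost $\gamma_i(\tau_i)\ge0$ per round of participation, and $(v_i,q_i)$ is an arbitrary function of $(\tau_i,\omega)$. We call these data a \emph{crowd}. All functions are assumed measurable, and payments and indirect costs integrable. The model covers fixed costs, independent private costs, and costs that are redrawn in every round with any correlation across workers.

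A worker decides whether to participate knowing only $\tau_i$. The decisions form an \emph{equilibrium} if every type who participates has $\E[U_i\mid\tau_i]\ge\gamma_i$, and every type who stays away would have $\E[U_i\mid\tau_i]\le\gamma_i$ if he joined. This is the return-on-investment test of \cite{MakLam}, applied to joining as well as leaving, and evaluated against the workers who actually participate. A type may include a private coin, so mixed equilibria are covered.

At an equilibrium, let $\PAY$ be the expectation of $\bar bx_0+\sum_ip_i$. Let $\COST$ be the expectation of $\bar bx_0+\sum_i(v_ix_i+\gamma_i)$. Both sums run over the participants. Thus $\PAY-\COST$ is the workers' total expected utility net of indirect costs.

Our benchmark is a planner who sees all types and chooses the pool. She then sees $\omega$ and obtains at least $D$ units from the pool and the fallback source. Let $\OPT(D)$ be the infimum of her expected direct, indirect and fallback costs. She pays no information rents. Since she can copy the expected allocation of any auction, $\COST\ge\OPT(c)$.

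\begin{definition}\label{def:error}
For $\lambda>0$ and $0<\theta\le1$, the \emph{error} of a stationary auction at $(\lambda,\theta)$ is the supremum, over all crowds and all equilibria, of
\begin{equation}\label{eq:error}
(1-\theta)\PAY+\theta\,\COST-\theta\,\OPT(\lambda/\theta).
\end{equation}
\end{definition}

At $(\lambda,\theta)=(c,1)$, the error is the worst-case loss of efficiency. Taking $\lambda>c$ compares the auction with a planner who needs more work. Taking $\theta<1$ brings in the requester's payments. An auction that buys everything from the fallback source and pays no worker has error at most $c\bar b$. Table~\ref{tab:symbols} lists the main symbols.

\begin{table}[!t]
\caption{Main symbols}\label{tab:symbols}
\centering
\begin{tabular}{lp{5.5cm}}
\hline
Symbol & Meaning\\
\hline
$v_i,\ q_i,\ \gamma_i$ & Unit cost, capacity and indirect cost\\
$b_i,\ \hat q_i$ & Declared unit cost and capacity\\
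$x_i,\ p_i$ & Assigned work and promised payment\\
$c,\ \bar b,\ x_0$ & Demand, fallback price, fallback purchase\\
$\lambda,\ \theta$ & Parameters of the benchmark\\
$N,\ \pi_m$ & Poisson variable of mean $\lambda$, and $\Pr(N=m)$\\
$\Delta$ & $\E(c-N)^+$\\
$s_m,\ r_m$ & Share and highest rate with $m$ accepted workers\\
\hline
\end{tabular}
\end{table}

\section{A work-sharing auction}\label{sec:mechanism}
In this section, we describe the auction and analyse a single round.

\subsection{Mechanism design}
Fix $\lambda>0$. Let $N$ be Poisson with mean $\lambda$, and write
\[
\pi_m=\Pr(N=m),\qquad \Delta=\Delta(c,\lambda)=\E(c-N)^+ .
\]
Put $u_0=1$ and define $u_1,u_2,\dots$ by
\begin{equation}\label{eq:stein}
m\,u_m+(c-m)^+=\lambda\,u_{m+1}+\Delta,\qquad m\ge0 .
\end{equation}
We think of $\bar bu_m$ as the pay per head when $m$ workers are employed. In units of $\bar b$, the left side of \eqref{eq:stein} is then the requester's bill. The equation says that the bill can be high only if one more worker would also be paid well. For $m\ge1$, define the share and the rate
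\[
s_m=\min(1,c/m),\qquad r_m=\bar b\,u_m/s_m .
\]

\begin{lemma}\label{lem:schedule}
We have $1\ge u_1\ge u_2\ge\dots>0$ and $\bar b\ge r_1\ge r_2\ge\dots>0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:schedule}.
\end{proof}

We first define a \emph{basic rule} for a set $R$ of workers, ignoring their capacities. Order them by increasing bid, breaking ties by index. The worker in place $m$ is \emph{accepted} if his bid is at most $r_m$. By Lemma~\ref{lem:schedule}, the accepted workers form an initial segment. Its length $M=M(R)$ cannot decrease when a worker is added to $R$. Each accepted worker gets the share $s_M$. His rate is the smaller of $r_M$ and the first rejected bid, or $r_M$ if nobody is rejected. Rejected workers get share zero. The shares add up to $\min(M,c)$.

Capacities require two further steps. We treat a worker of capacity $\hat q_i$ as a worker of capacity one who is present with probability $\hat q_i$, and average the basic rule. We then use his average share as a \emph{probability} of being assigned his whole declared capacity. Assigning him that fraction of his capacity would instead reward him for overstating it. Algorithm~\ref{alg} gives the details. Workers with $\hat q_i=0$ are ignored.

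\begin{algorithm}[!t]
\DontPrintSemicolon
\caption{The work-sharing auction}\label{alg}
Let $R$ contain each participant $i$ independently with probability $\hat q_i$. Under the basic rule on $R$, compute $a_i=\E[\text{share of }i\mid i\in R]$ and $g_i=\E[\text{share}\times\text{rate of }i\mid i\in R]$.\;
Buy $x_0=\E(c-M(R))^+$ from the fallback source.\;
Set $\xi_i=a_i$ for every $i$.\;
\While{two entries $\xi_i,\xi_j$ lie in $(0,1)$}{
Move $(\xi_i,\xi_j)$ in one of the directions $\pm(1/\hat q_i,-1/\hat q_j)$ until an entry reaches $0$ or $1$. Choose the sign at random so that the expected move is zero.\;
}
If an entry $\xi_i\in(0,1)$ remains, set it to $1$ with probability $\xi_i$ and to $0$ otherwise.\;
If $\xi_i=1$, set $x_i=\hat q_i$ and $p_i=\hat q_ig_i/a_i$. Otherwise set $x_i=p_i=0$.\;
\end{algorithm}

The set $R$ is never drawn. When the participants are scanned in order of bid, the number accepted so far is a Markov chain, and the share and rate are settled at the first rejection or at the end of the scan. Given the rates, lines 1 and 2 therefore take $O(n^3)$ arithmetic operations.

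\subsection{Strategyproofness and individual rationality}
The basic rule confronts each worker with a take-it-or-leave-it offer.

\begin{lemma}\label{lem:offer}
For each set $R$ there is an offer $(s,t)$, depending only on the bids in $R$, with the following properties. A worker $i\notin R$ is accepted in $R\cup\{i\}$ if $b_i<t$ and rejected if $b_i>t$. When accepted, he gets share $s$ and rate $t$. Moreover,
\[
s\le1\quad\text{and}\quad st\ge\bar b\,u_{M(R)+1}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:offer}.
\end{proof}

\begin{theorem}\label{thm:truthful}
The work-sharing auction is strategyproof, and a truthful worker is always paid at least his direct cost. The total work $x_0+\sum_ix_i$ has mean $c$ and always differs from $c$ by less than one. It equals $c$ if all declared capacities are one.
\end{theorem}
\begin{proof}
Let $(s,t)$ be the random offer determined by $R\setminus\{i\}$. Its distribution does not depend on either part of worker $i$'s bid. With probability $a_i$ he is assigned work, and he then gains $g_i/a_i-v_i$ per unit delivered. Whatever he bids and delivers, his utility is at most $q_i(g_i-v_ia_i)^+$. By Lemma~\ref{lem:offer},
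\begin{align*}
g_i-v_ia_i&=\E\big[s(t-v_i)\mathbf 1\{i\text{ accepted in }R\cup\{i\}\}\big]\\
&\le\E\big[s(t-v_i)^+\big],
\end{align*}
with equality when $b_i=v_i$. Hence truthful bidding and full delivery attain the largest possible utility,
\begin{equation}\label{eq:utility}
U_i=q_i\E\big[s(t-v_i)^+\big].
\end{equation}
The case of equality also gives $g_i\ge v_ia_i$, so his pay covers his direct cost.

Since the shares add up to $\min(M,c)$, we have $\sum_i\hat q_ia_i=\E\min(M(R),c)=c-x_0$. The loop preserves $\sum_i\hat q_i\xi_i$ and the mean of each $\xi_i$. The final rounding preserves the means and changes the sum by less than one. If every $\hat q_i=1$, the sum is an integer, so no fractional entry is left after the loop.
\end{proof}

\section{Long-term cost and payments}\label{sec:longterm}
We now let the pool respond to the auction.

\subsection{A guarantee at every equilibrium}
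In the example of the Introduction, the requester pays a high price that no newcomer could obtain. The next definition rules this out.

\begin{definition}\label{def:certificate}
An auction has an \emph{$\varepsilon$-certificate} if, for every set of participants and their truthful bids, there are numbers $\rho\in[0,\bar b]$ and $\sigma_1,\dots,\sigma_n\ge0$ such that:
\begin{enumerate}
\item[(a)] $\E\big[\bar bx_0+\sum_ip_i\big]+\sum_i\sigma_i\le\lambda\rho+\varepsilon$;
\item[(b)] if any worker $i$, present or absent, instead took part with any true values $(v',q')$, the others being unchanged, his utility would be at least $y(\rho-v')-\sigma_i$ for all $y\in[0,q']$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:smooth}
An auction with an $\varepsilon$-certificate has error at most $\varepsilon$ at $(\lambda,\theta)$, for every $\theta\in(0,1]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:smooth}.
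\end{proof}

\begin{theorem}\label{thm:upper}
For every crowd, every equilibrium of the work-sharing auction with parameter $\lambda$, and every $\theta\in(0,1]$,
\begin{equation}\label{eq:main}
(1-\theta)\PAY+\theta\,\COST\le\theta\,\OPT(\lambda/\theta)+\bar b\Delta .
\end{equation}
\end{theorem}
\begin{proof}
We show that $\rho=\bar b\E u_{M(R)+1}$ and $\sigma_i=0$ form a $\bar b\Delta$-certificate. The expected pay of all workers is $\sum_i\hat q_ig_i$. This is the expected total of share times rate under the basic rule, so it is at most $\bar b\E[Mu_M]$. By \eqref{eq:stein}, the expected bill is at most
\[
\bar b\E\big[Mu_M+(c-M)^+\big]=\lambda\rho+\bar b\Delta ,
\]
which is (a). For (b), let $(s,t)$ be the offer determined by $R\setminus\{i\}$. Since $M(R\setminus\{i\})\le M(R)$, Lemmas~\ref{lem:schedule} and~\ref{lem:offer} give $\E[st]\ge\rho$. By \eqref{eq:utility}, the worker's utility would be
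\[
q'\E\big[s(t-v')^+\big]\ge y\E[st-sv']\ge y(\rho-v').
\]
Lemma~\ref{lem:smooth} completes the proof.
\end{proof}

\begin{corollary}\label{cor:main}
At every equilibrium of the work-sharing auction:
\begin{enumerate}
\item If $\lambda=c$, then
\[
\COST-\OPT(c)\le\bar b\,\frac{c^{c+1}e^{-c}}{c!}\le\bar b\sqrt{\frac{c}{2\pi}} .
\]
\item If $\lambda=c$, then for every $\eta>0$,
\[
\frac{\PAY}{c}\le\frac{\OPT(c+\eta c)-\OPT(c)}{\eta c}+\frac{(1+\eta)\bar b}{\eta\sqrt{2\pi c}} .
\]
\item Suppose that all unit costs are at least $\bar b/H$, where $H\ge1$. If $L=\ln(2H)$ and $\lambda=c+\sqrt{2cL}+2L$, then $\PAY\le\OPT(2\lambda)$.
\end{enumerate}
\end{corollary}
\begin{proof}
From $m\pi_m=\lambda\pi_{m-1}$ we obtain
\begin{equation}\label{eq:delta}
\Delta=c\Pr(N\le c)-\lambda\Pr(N\le c-1).
\end{equation}
For $\lambda=c$ this is $c\pi_c$. Part 1 follows from $\theta=1$ and Stirling's bound. Part 2 follows from $\theta=1/(1+\eta)$ and $\COST\ge\OPT(c)$. In part 3 we have $(\lambda-c)^2\ge2\lambda L$, so the Chernoff bound gives $\Delta\le ce^{-(\lambda-c)^2/(2\lambda)}\le c/(2H)$. Now take $\theta=1/2$ and use $\COST\ge c\bar b/H$.
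\end{proof}

Part 2 bounds the price per unit by the planner's incremental cost, including the cost of attracting more workers, plus a term that vanishes as $c$ grows. In this sense a large market reaches the long-run competitive price at every equilibrium.

The workers need not compute an equilibrium. Suppose that the $\gamma_i$ are fixed, while costs, capacities and attendance vary arbitrarily over finitely many rounds. Let $\eta_i$ be the better of the average net utilities that worker $i$ would get by always attending and by never attending, minus his actual average net utility. The others' attendance is held fixed in this comparison.

\begin{corollary}\label{cor:learning}
The time averages of the expected payments and costs of the work-sharing auction satisfy \eqref{eq:main} with the additional term $\theta\sum_i\eta_i$. Here the planner uses one pool for all rounds.
\end{corollary}
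\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

\subsection{Optimality}
The recursion \eqref{eq:stein} reappears as a constraint on every stationary auction. We rescale money so that $\bar b=1$. Among $n$ workers, let $m$ have values $(0,1)$, let $l$ have values $(1,1)$, and let the rest be absent. Assign these roles uniformly at random. Denote by $w(m,l)$ and $z(m,l)$ the expected utilities of a worker of the first and second kind, taken as zero if there is no such worker.

\begin{lemma}\label{lem:lower}
Suppose that $D=\lambda/\theta$ is an integer and that the auction has error at most $\varepsilon$ at $(\lambda,\theta)$. If $m+l+D\le n$, then
\begin{multline}\label{eq:lower}
(c-m)^++m\,w(m,l)+l\,z(m,l)\\
\le\lambda\min\{1,w(m+1,l)\}+\varepsilon .
\end{multline}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}\label{thm:lower}
If $\lambda/\theta$ is an integer, then every stationary auction has error at least $\bar b\Delta$ at $(\lambda,\theta)$. The work-sharing auction is therefore optimal for all such $\theta$ simultaneously.
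\end{theorem}
\begin{proof}
Let $\bar b=1$, and suppose that the error $\varepsilon$ is finite. Fix an integer $L\ge c$ and take $n=L+D$ and $l=0$. Multiply \eqref{eq:lower} by $\pi_m$ and sum over $0\le m\le L$. Bound the minimum by $w(m+1,0)$ when $m<L$ and by $1$ when $m=L$. Since $m\pi_m=\lambda\pi_{m-1}$, all terms containing $w$ cancel, leaving
\[
\Delta\le\lambda\pi_L+\varepsilon\Pr(N\le L).
\]
Now let $L\to\infty$.
\end{proof}

The proof uses only fixed types, unit capacities and pure equilibria. It does not use strategyproofness. Thus the guarantee could not be improved even if the platform observed the participants' unit costs and capacities.

\section{Deterministic auctions and the value of equality}\label{sec:equality}

\subsection{Several tasks and general investments}
If the requester accepts surplus work, she can attain the same guarantee without lotteries, and in a wider model. Let there be $J$ tasks, with positive integer demands $c_j$, fallback prices $\bar b_j$ and parameters $\lambda_j>0$. Knowing his type, worker $i$ chooses one of finitely many actions, such as staying away, joining, or training to improve his acceptance rate. Action $e$ has a sunk cost $\gamma_i(e,\tau_i)\ge0$. Together with $\tau_i$ and $\omega$, it determines a lower semicontinuous cost function
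\[
K_i:[0,1]^J\to[0,\infty],\qquad K_i(0)=0 .
\]
Staying away has no sunk cost and gives $K_i(y)=\infty$ for $y\ne0$. In an equilibrium, each type chooses an action that maximizes his expected utility net of sunk cost. The planner also chooses the actions. Section~\ref{sec:background} is the case in which $J=1$ and joining gives $K_i(y)=v_iy$ for $y\le q_i$ and $K_i(y)=\infty$ otherwise.

Let $u_{j,m}$ be the sequence \eqref{eq:stein} for task $j$, and put
\[
V_j(X_j)=\bar b_j\int_0^{X_j}u_{j,\lceil y\rceil}\,dy,\qquad V(X)=\sum_jV_j(X_j).
\]
The \emph{sloped-demand auction} is the VCG auction \cite{Groves} for the artificial value $V$. It chooses vectors $x_i$ that attain
\[
W=\max\Big\{V\Big(\sum_ix_i\Big)-\sum_iK_i(x_i)\Big\}
\]
and pays $p_i=K_i(x_i)+W-W_{-i}$, where $W_{-i}$ is the maximum without worker $i$. With $X=\sum_ix_i$, it buys $(c_j-X_j)^+$ units of task $j$ from the fallback source.

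\begin{theorem}\label{thm:general}
The sloped-demand auction obtains at least $c_j$ units of every task in every round. If assignments are binding, reporting $K_i$ truthfully is a dominant strategy and gives non-negative utility. In the model of Section~\ref{sec:background}, the auction is strategyproof even though workers may under-deliver. At every equilibrium and for every $\theta\in(0,1]$,
\begin{multline*}
(1-\theta)\PAY+\theta\,\COST\\
\le\theta\,\OPT(\lambda_1/\theta,\dots,\lambda_J/\theta)+\sum_j\bar b_j\Delta(c_j,\lambda_j).
\end{multline*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

No convexity or substitutability is required of the cost functions. For fixed types, a worker who strictly improves his net utility raises $\E W-\sum_i\gamma_i$ by the same amount. Successive improvements by single workers therefore reach an equilibrium of this auction.

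\subsection{Serving the lowest bidders first}
Both of our auctions may give work to bidders who are not needed to meet the demand. One might hope to avoid this by paying the losers a bonus. Call an auction \emph{cheapest-first} if it assigns no work to a worker whenever those who bid strictly less have declared a total capacity of at least $c$. Arbitrary bonuses and reserve prices remain available.

\begin{theorem}\label{thm:cheapest}
In the model of Section~\ref{sec:background}, let $\lambda/\theta$ be an integer. The least error at $(\lambda,\theta)$ of a strategyproof, stationary, cheapest-first auction is
\[
\frac{\bar b\Delta}{\Pr(N\le c)}=\bar b\E[c-N\mid N\le c].
\]
It is attained by a deterministic auction that buys exactly $c$ units in every round.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cheapest}.
\end{proof}

Bonuses fail because they are equally attractive to expensive workers, who may be very numerous. A share of work at a moderate rate attracts only cheap workers. However, the way in which work is shared also matters. The auction of \cite{MakLam} minimizes $\sum_i\delta(b_i)^kx_i^2$ subject to the capacities and $\sum_ix_i=c$, where $\delta$ is the virtual cost of a fixed prior. It promises $p_i=b_ix_i+\int_{b_i}^{\bar b}x_i(s)\,ds$.

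\begin{proposition}\label{prop:source}
Let $\delta$ be positive and strictly increasing on $(0,\bar b]$, with $\delta(b)\to0$ as $b\to0$. For every $k\in[0,\infty]$ and every $(\lambda,\theta)$, the auction of \cite{MakLam} has error at least $c\bar b$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:source}.
\end{proof}

\section{Numerical illustration}\label{sec:numbers}
For $c=\lambda=1$, the first three rates are about $0.632\bar b$, $0.528\bar b$ and $0.482\bar b$. The worst-case loss of efficiency is $\bar b/e$ for the work-sharing auction and $\bar b/2$ for the best cheapest-first auction.

Table~\ref{tab:errors} evaluates the errors for $c=10$ from \eqref{eq:delta}. At $\lambda=c$, most of the improvement on Proposition~\ref{prop:source} comes from letting the price fall gradually, which a cheapest-first auction can also do. For larger $\lambda$, spreading the work becomes decisive. With $c$ fixed and $\lambda\to\infty$, the optimal error decreases exponentially, whereas the cheapest-first error is asymptotic to $c\bar b/\lambda$.

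\begin{table}[!t]
\caption{Error at $(\lambda,1)$ in units of $\bar b$, for $c=10$}\label{tab:errors}
\centering
\begin{tabular}{cccc}
\hline
$\lambda$ & Proposition~\ref{prop:source} & Best cheapest-first & Work-sharing\\
\hline
10 & $\ge10$ & 2.15 & 1.25\\
15 & $\ge10$ & 1.16 & 0.137\\
20 & $\ge10$ & 0.759 & $8.2\times10^{-3}$\\
30 & $\ge10$ & 0.440 & $9.8\times10^{-6}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We have found the best worst-case guarantee of a stationary auction when workers with bounded capacities and independent types decide for themselves whether to participate. For integer benchmarks the optimal error is $\bar b\E(c-N)^+$, and a strategyproof two-stage auction attains it without a prior. Spreading work beyond the lowest bidders multiplies the best achievable error by exactly $\Pr(N\le c)$. This gives a precise form to the argument of Mak and Lam that equality preserves competition.

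Our guarantees are additive, and they assume that a worker who has left can return. The lower bounds do not cover platforms that learn about an unchanging crowd by experimenting over time. We also leave open whether a strategyproof auction can attain the optimal error while buying exactly $c$ units in every round when capacities differ.

\appendices

\section{Proof of Lemma \ref{lem:schedule}}\label{app:schedule}
Multiply \eqref{eq:stein} by $\pi_m$ and use $\lambda\pi_m=(m+1)\pi_{m+1}$. Summing gives
\begin{equation}\label{eq:solution}
m\pi_mu_m=\sum_{j<m}\pi_j\big((c-j)^+-\Delta\big).
\end{equation}
For $m\ge c$ the right side is $\Delta\Pr(N\ge m)$. Therefore
\[
mu_m=\Delta\sum_{j\ge0}\frac{\lambda^j}{(m+1)\cdots(m+j)},\qquad m\ge c,
\]
which is positive and decreasing in $m$. Hence $u_m$ and $r_m=\bar bmu_m/c$ are positive and decreasing for $m\ge c$.

Next, $u_1=(c-\Delta)/\lambda=\E\min(N,c)/\lambda\le1$. Put $d_m=u_m-u_{m+1}$. Subtracting consecutive cases of \eqref{eq:stein} gives
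\begin{equation}\label{eq:difference}
\lambda d_m=1-u_m+(m-1)d_{m-1},\qquad1\le m\le c .
\end{equation}
By induction, $u_m\le1$ and $d_m\ge0$ throughout this range. Since $r_m=\bar bu_m$ for $m\le c$, the lemma follows.

\section{Proof of Lemma \ref{lem:offer}}\label{app:offer}
Let $o_1\le o_2\le\cdots$ be the bids in $R$. Put $o_0=0$, and $o_m=\infty$ for $m>|R|$. Let $h$ be the largest $m\ge1$ with $o_{m-1}\le r_m$, and define
\[
s=s_h,\qquad t=\min(r_h,o_h).
\]
The bid in place $m$ of $R\cup\{i\}$ is at least $o_{m-1}$. Hence $M:=M(R\cup\{i\})\le h$.

If $b_i<t$, then $i$ and the first $h-1$ members of $R$ fill the first $h$ places. All their bids are at most $r_h$, so $i$ is accepted.

Conversely, suppose that $i$ is accepted. The bid in place $M+1$ is then $o_M$, read as $\infty$ if there is none. If $M<h$, we would have
\[
o_M\le o_{h-1}\le r_h\le r_{M+1},
\]
and that bid would be accepted too. Thus $M=h$. Worker $i$ gets share $s$ and rate $t$, and $b_i\le t$.

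Finally, let $M_0=M(R)$. If $h\ge2$, then $o_{h-1}\le r_h\le r_{h-1}$. So $h\le M_0+1$ in all cases. If $h=M_0+1$, then $o_h>r_h$ and $t=r_{M_0+1}$. If $h\le M_0$, the maximality of $h$ gives $o_h>r_{h+1}$, so $t\ge r_{h+1}\ge r_{M_0+1}$. In both cases
\[
st\ge s_{M_0+1}r_{M_0+1}=\bar bu_{M_0+1}.
\]

\section{Proofs of Lemma \ref{lem:smooth} and Corollary \ref{cor:learning}}\label{app:smooth}
We prove the lemma in the wider model of Section~\ref{sec:equality}. There $\lambda$, $\bar b$ and $\rho$ are vectors, with $0\le\rho_j\le\bar b_j$, and the products in condition (a) are inner products. Condition (b) reads
\begin{equation}\label{eq:deviation}
U_i(K_i',K_{-i})\ge\rho\cdot y-K_i'(y)-\sigma_i
\end{equation}
for all $y$ and every alternative cost function $K_i'$ allowed by the model. For a worker who stays away, \eqref{eq:deviation} holds because $\sigma_i\ge0$. Definition~\ref{def:certificate} is therefore a special case.

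Fix an equilibrium. Let $\rho(\tau,\omega)$ and $\sigma_i(\tau,\omega)$ be the certificate for the profile that arises at types $\tau$ and state $\omega$. Put
\[
\bar\rho(\omega)=\E_\tau\rho(\tau,\omega),\qquad\bar\sigma_i=\E\sigma_i,\qquad\bar\sigma=\sum_i\bar\sigma_i .
\]
Let $\Pi_i(\tau_i')$ be the equilibrium net utility of type $\tau_i'$. Consider any action $e$, the resulting cost functions $K'_{i,\omega}$, and any quantities $y_i(\omega)$. By independence, this type faces opponents distributed as $\tau_{-i}$, where $\tau$ is a fresh draw of all types. He cannot gain by switching to $e$. Averaging \eqref{eq:deviation} over $\tau$ and $\omega$ thus gives
\begin{multline}\label{eq:type}
\Pi_i(\tau_i')\ge\E_\omega\big[\bar\rho(\omega)\cdot y_i(\omega)-K'_{i,\omega}(y_i(\omega))\big]\\
-\gamma_i(e,\tau_i')-\bar\sigma_i .
\end{multline}

Take any plan that obtains $\lambda/\theta$ at finite expected cost $Z$. For each type profile $\tau'$, apply \eqref{eq:type} with the actions and quantities that the plan prescribes. Its fallback purchase $y_0$ satisfies $0\ge(\bar\rho-\bar b)\cdot y_0$. Add these inequalities and average over $\tau'$. Since $y_0+\sum_iy_i\ge\lambda/\theta$ and $\bar\rho\ge0$, we get
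\[
\PAY-\COST\ge\theta^{-1}\lambda\cdot\E\rho-Z-\bar\sigma .
\]
Condition (a) gives $\lambda\cdot\E\rho\ge\PAY+\bar\sigma-\varepsilon$. Multiplying by $\theta$ and rearranging,
\[
(1-\theta)\PAY+\theta\,\COST\le\theta Z+\varepsilon-(1-\theta)\bar\sigma .
\]
Drop the last term and take the infimum over plans. This proves the lemma.

For Corollary~\ref{cor:learning}, let $\omega$ be a uniformly random round. Let $\bar\rho(\omega)$ be the certificate price for the actual participants in that round, and let $\Pi_i$ be worker $i$'s average net utility. A plan with one pool asks him to attend always or never. By the definition of $\eta_i$ and by \eqref{eq:deviation}, inequality \eqref{eq:type} holds with $\Pi_i+\eta_i$ on the left. The remaining steps are unchanged and produce the term $\theta\sum_i\eta_i$.

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}
Let $A$ and $B$ be disjoint sets of sizes $m$ and $l$. Write $U_i(A,B)$ for worker $i$'s utility when the members of $A$ have values $(0,1)$, those of $B$ have values $(1,1)$, and nobody else participates.

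Build a crowd with fixed types. The members of $A\cup B$ have these values, and $\gamma_i=U_i(A,B)$. Every other worker $j$ has values $(0,1)$ and $\gamma_j=U_j(A\cup\{j\},B)$. These indirect costs are non-negative, and the pool $A\cup B$ is an equilibrium.

Every net utility is zero, so $\PAY=\COST$. In expectation, at least $(c-m)^+$ units come from $B$ or the fallback source, at unit cost one. Hence
\[
\PAY=\COST\ge(c-m)^++\sum_{i\in A\cup B}U_i(A,B).
\]
Let $\bar\gamma$ be the average indirect cost of the absent workers, of whom there are at least $D$. The planner can use the cheapest $D$ of them, or only the fallback source. Thus $\theta\,\OPT(D)\le\lambda\min(1,\bar\gamma)$, and Definition~\ref{def:error} gives
\[
(c-m)^++\sum_{i\in A\cup B}U_i(A,B)\le\lambda\min(1,\bar\gamma)+\varepsilon .
\]
Average over uniformly random $(A,B)$. The mean of $\bar\gamma$ is $w(m+1,l)$ and the minimum is concave, so \eqref{eq:lower} follows.

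\section{Proof of Theorem \ref{thm:general}}\label{app:general}
For each task, we use only that
\begin{equation}\label{eq:admissible}
\begin{gathered}
1=u_0\ge u_1\ge u_2\ge\dots\ge0,\\
mu_m+(c-m)^+\le\lambda u_{m+1}+\Delta\quad(m\ge0).
\end{gathered}
\end{equation}
In particular, each $V_j$ is concave.

\subsection*{Incentives}
For fixed reports of the other workers, define
\[
T_i(y)=\max_{x_{-i}}\Big\{V\Big(y+\sum_{l\ne i}x_l\Big)-\sum_{l\ne i}K_l(x_l)\Big\}-W_{-i}.
\]
Then $T_i(0)=0$ and $p_i=T_i(x_i)$. The assignment $x_i$ maximizes $T_i$ minus worker $i$'s reported cost. Truthful reporting therefore gives him $\max_y\{T_i(y)-K_i(y)\}\ge0$, and no report gives more when assignments are binding.

In the model of Section~\ref{sec:background}, $T_i$ is a partial maximum of a concave function, so it is concave. A worker who delivers $y\le\min(x_i,q_i)$ is paid $(y/x_i)T_i(x_i)\le T_i(y)$, or zero if $x_i=0$. No combination of misreporting and under-delivery can thus beat the same maximum.

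\subsection*{Condition (b)}
Fix a profile with outcome $(\boldsymbol x,\boldsymbol p)$ and total $X$. Define
\begin{align*}
\rho_j&=V_j(X_j+1)-V_j(X_j)\in[0,\bar b_j],\\
\sigma_i&=V(X)-V(X-x_i)-p_i .
\end{align*}
By the definition of the payment,
\begin{equation}\label{eq:without}
W_{-i}=V(X-x_i)-\sum_{l\ne i}K_l(x_l)+\sigma_i .
\end{equation}
The allocation $x_{-i}$ is feasible without worker $i$, so $\sigma_i\ge0$. If his cost function becomes $K_i'$, the auction could assign him $y$ and keep $x_{-i}$. By \eqref{eq:without},
\[
U_i(K_i',K_{-i})\ge V(X-x_i+y)-V(X-x_i)-K_i'(y)-\sigma_i .
\]
Concavity and $0\le y_j\le1$ give $V(X-x_i+y)-V(X-x_i)\ge\rho\cdot y$. This proves \eqref{eq:deviation}.

\subsection*{Condition (a)}
We have $p_i+\sigma_i=V(X)-V(X-x_i)$, which is a sum over tasks. It suffices to treat one task, so we drop the index $j$. Write $X=m+f$, with $m$ an integer and $0\le f<1$. Since $x_i\le\min(1,X)$,
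\[
V(X)-V(X-x_i)=\bar b\big[u_{m+1}x_i+(u_m-u_{m+1})(x_i-f)^+\big].
\]
We claim that $\sum_i(x_i-f)^+\le m(1-f)$. If at most $m$ terms are positive, this holds because each is at most $1-f$. Otherwise the sum is at most $X-(m+1)f=m(1-f)$. Consequently,
\[
\sum_i\big[V(X)-V(X-x_i)\big]\le\bar b\big[(1-f)mu_m+f(m+1)u_{m+1}\big].
\]
Since $c$ is an integer, we also have
\begin{align*}
(c-X)^+&=(1-f)(c-m)^++f(c-m-1)^+,\\
\rho&=\bar b\big[(1-f)u_{m+1}+fu_{m+2}\big].
\end{align*}
Apply \eqref{eq:admissible} at $m$ and $m+1$ with weights $1-f$ and $f$. The result is
\[
\bar b(c-X)^++\sum_i\big[V(X)-V(X-x_i)\big]\le\lambda\rho+\bar b\Delta .
\]
Summing over tasks proves (a) with $\varepsilon=\sum_j\bar b_j\Delta(c_j,\lambda_j)$. Appendix~\ref{app:smooth} now gives the theorem.

\section{Proof of Theorem \ref{thm:cheapest}}\label{app:cheapest}
Put $\Delta'=\Delta/\Pr(N\le c)$.

\subsection*{Upper bound}
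Define $u_1,\dots,u_{c+1}$ by \eqref{eq:stein} with $\Delta'$ in place of $\Delta$. The analogue of \eqref{eq:solution} gives
\[
(c+1)\pi_{c+1}u_{c+1}=\Delta-\Delta'\Pr(N\le c)=0 .
\]
Set $u_m=0$ for all $m>c$. Since $\Delta'\ge\Delta$, we still have $u_1\le1$. Equation \eqref{eq:difference} still holds, so the sequence is non-increasing. It thus satisfies \eqref{eq:admissible} with $\Delta'$.

Run the sloped-demand auction with this sequence. As $V$ is constant beyond $c$, we can choose a maximizer with $X\le c$. Together with the fallback purchase, exactly $c$ units are bought. Suppose that a worker had work while strictly lower bidders had total capacity at least $c$. One of them would have spare capacity, and moving work to him would improve the objective. Hence the auction is cheapest-first. By Appendix~\ref{app:general}, it is strategyproof and has error at most $\bar b\Delta'$.

\subsection*{Lower bound}
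Let $\bar b=1$, and consider a strategyproof cheapest-first auction with finite error $\varepsilon$. Fix $l$ and take $n=c+l+1+D$, where $D=\lambda/\theta$. In the notation of Appendix~\ref{app:lower}, let $|A|=c$, $|B|=l$ and $j\notin A\cup B$.

Worker $j$ gets no work from any bid $(b,1)$ with $b>0$. By strategyproofness, all these bids earn the same expected payment, namely $U_j(A,B\cup\{j\})$. A worker with values $(b,1)$ could bid $(0,1)$ and complete his assignment, earning at least $U_j(A\cup\{j\},B)-b$. Letting $b\to0$ gives
\[
U_j(A\cup\{j\},B)\le U_j(A,B\cup\{j\}).
\]
Average over $(A,B,j)$, and then apply \eqref{eq:lower} at $(c,l+1)$:
\[
w(c+1,l)\le z(c,l+1)\le\frac{\lambda+\varepsilon}{l+1}.
\]
Now multiply \eqref{eq:lower} at $(m,l)$ by $\pi_m$, drop the non-negative term in $z$, and sum over $0\le m\le c$. The same cancellation as in Theorem~\ref{thm:lower} leaves
\[
\Delta\le\lambda\pi_c\,\frac{\lambda+\varepsilon}{l+1}+\varepsilon\Pr(N\le c).
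\]
Letting $l\to\infty$ gives $\varepsilon\ge\Delta'$.

\section{Proof of Proposition \ref{prop:source}}\label{app:source}
Give every worker the values $(v,1)$, where $v>0$ is small. Let $m\ge c$ workers participate and let $\lceil\lambda/\theta\rceil$ stay away. Set each indirect cost equal to the utility that the worker gets, or would get by joining. This is an equilibrium.

For $k>0$, take $m=c$. Each participant is assigned one unit whatever he bids, so he is paid $\bar b$ and $\PAY=\COST=c\bar b$. For finite $k$, a newcomer who bids $s>v$ is assigned
\[
\frac{c\,\delta(s)^{-k}}{c\,\delta(v)^{-k}+\delta(s)^{-k}}\le\Big(\frac{\delta(v)}{\delta(s)}\Big)^k .
\]
For $k=\infty$ he is assigned nothing. His truthful utility is the integral of this assignment over $s\in(v,\bar b]$, which tends to zero as $v\to0$ by dominated convergence. Hence $\OPT(\lambda/\theta)\to0$.

For $k=0$, each participant is assigned $c/m$ whatever unit cost he bids, and again $\PAY=\COST=c\bar b$. A newcomer would earn at most $c\bar b/(m+1)$, so $\OPT(\lambda/\theta)\to0$ as $m\to\infty$ and $v\to0$. In both cases \eqref{eq:error} tends to $c\bar b$.

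\end{document}
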